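# A Short Convergence Proof for the Adaptive Regularized Newton Method with Inexact Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HAT method of Shestakov et al. combines a Newton model built on an approximate Hessian with a Bregman regularizer and a trust region. Its main theorem says that every step either decreases the objective sufficiently or contracts the gradient. The known proof uses a second-order characterization of the subproblem's solution, and the rates require separate counts of the two kinds of steps. We derive the theorem, with the same parameters and constants, from two Taylor estimates and no Lagrange multiplier. One more inequality, valid at every step, telescopes to both the nonconvex and the convex rate. The shorter argument also gives more: the nonconvex complexity loses its logarithmic factor, and the convex one needs no positivity of the Hessian approximation.

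## 1 Introduction

We consider the minimization of a smooth, possibly nonconvex function without constraints:

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Newton's method needs a safeguard to converge from an arbitrary starting point. Cubic regularization [Nesterov and Polyak, 2006] provides one. For convex problems it is enough to add a quadratic term with weight proportional to $\|\nabla f(x_k)\|^{1/2}$ [Mishchenko, 2023; Doikov and Nesterov, 2024]. Jiang et al. [2023] pair this term with a trust region of comparable radius and so cover nonconvex problems too. The Hessian Adaptive Trust region method (**HAT**) of Shestakov et al. [2025] extends their scheme to approximate Hessians and Bregman divergences.

The main result on HAT, Theorem 1 of that paper, is an alternative between a decrease of the function and a contraction of the gradient. Theorems 2 and 3 there turn it into complexity bounds. We give a simpler proof of all three statements for the unchanged algorithm.

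## 2 Our contribution

The only proof of these theorems that we know of is the original one, which follows the Euclidean, exact-Hessian analysis of Jiang et al. [2023]. It introduces a multiplier for the ball constraint and a semidefiniteness condition on the shifted model Hessian. Four lemmas lead to the alternative and a fifth gives monotonicity. Three more lemmas count the two kinds of iterations, in one way for nonconvex functions and in another for convex ones.

We replace these eight lemmas by two. The resulting argument

1. Proves the alternative and monotonicity from two facts about the step: its model value is at most that of the zero step, and the model gradient vanishes if the step is interior.
2. Obtains both rates from one sum over all iterations, without sorting them into kinds.
3. Improves the nonconvex bound from $\mathcal O(\varepsilon^{-3/2}\log\frac1\varepsilon)$ to $\mathcal O(\varepsilon^{-3/2})$, with no a priori bound on the gradients.
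4. Proves the convex bound without the two extra hypotheses of the original proof, $H_k\succeq(L_V-\sigma_V)A_kI$ and $\xi\le\frac{\sqrt5-1}2$ (in the notation of Section 4).

| Reference | Lemmas | NM | OS | NL | Hk | BD |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| [Jiang et al., 2023] | 8 | ✗ | ✗ | ✗ | ✗ | ✗ |
| [Shestakov et al., 2025] | 8 | ✗ | ✗ | ✗ | ✓ | ✓ |
| **This paper** | 2 | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: Proofs of the alternative and the two rates. The lemma count excludes Taylor's bounds. NM: no multiplier. OS: one sum gives both rates. NL: no logarithmic factor in the nonconvex rate. Hk: approximate Hessians. BD: Bregman divergences.*

Avoiding the semidefiniteness condition also closes a gap. That condition is a theorem about quadratic models, and it can fail when the Bregman divergence is not quadratic (Appendix B).

## 3 Related proof techniques

Our ingredients are elementary, and each has a precedent. What we add is their combination for HAT and a derivation that works for nonquadratic models.

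### 3.1 One-step estimates

**Comparison with the zero step.** In regularization methods it is standard to ask only that the step lower the model and make its gradient small [Birgin et al., 2017]. We observe that the regularizer of HAT is strong enough for the same reasoning to apply.

**Fixed-radius trust regions.** For a quadratic model, the optimality conditions [Nocedal and Wright, 2006, Theorem 4.1] show that the model decreases by at least half the radius times the norm of its gradient at the solution. This is the basis of the fixed-radius analysis in [Luenberger and Ye, 2021, Section 8.7]; see also [Jiang et al., 2026, Lemma 4.2]. Hamad and Hinder [2024] use it to control the next gradient. Jiang et al. [2023, Lemma 3.2] use the same effect to bound the gradients uniformly.

Our Lemma 3 is a Bregman version of this estimate. We prove it by comparing the step $d$ with $-d$, a familiar device for quadratic and cubic models.

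### 3.2 Counting iterations

**Ratios of gradients.** Telescoping the ratios of consecutive gradient norms comes from the analysis of gradient-regularized Newton methods [Doikov and Nesterov, 2024; Doikov et al., 2024]. Semenov et al. [2025] study such methods when the Hessian error is bounded in terms of the gradient norm.

**Bounds without a logarithmic factor.** Such bounds are known for related algorithms that use a modified acceptance ratio [Hamad and Hinder, 2024; Sirotenko, 2026] or a modified regularizer [Zhou et al., 2025]. HAT turns out to need no modification.

## 4 Adaptive regularization

**Notation.** Vectors carry the Euclidean norm and matrices the induced operator norm. The function $f$ is twice differentiable, and $f_*:=\inf f$ is finite. A differentiable scaling function $\rho$ defines the Bregman divergence $V(x,y):=\rho(y)-\rho(x)-\langle\nabla\rho(x),y-x\rangle$.

The assumptions and their numbers are those of Shestakov et al. [2025]. Assumptions 1 and 3 are used only in the convex case.

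**Assumption 1.** The function $f$ is convex.

**Assumption 2.** For all $x,y$, $\ \|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$.

**Lemma 1** [Nesterov and Polyak, 2006, Lemma 1]. *Under Assumption 2, for all $x,d\in\mathbb R^n$,*

$$\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|\le\tfrac{L_2}2\|d\|^2,$$

$$\big|f(x+d)-f(x)-\langle\nabla f(x),d\rangle-\tfrac12\langle\nabla^2f(x)d,d\rangle\big|\le\tfrac{L_2}6\|d\|^3.$$

**Assumption 3.** For a minimizer $x_*$ of $f$, the number $D:=\sup\{\|x-x_*\|:f(x)<f(x_0)\}$ is finite.

**Assumption 4.** The function $\rho$ is $\sigma_V$-strongly convex, $\nabla\rho$ is $L_V$-Lipschitz, and $\kappa:=2\sigma_V-L_V>0$.

In particular, $\sigma_V\le L_V$ and

$$\tfrac{\sigma_V}2\|y-x\|^2\le V(x,y)\le\tfrac{L_V}2\|y-x\|^2. \tag{2}$$

### 4.1 The algorithm and its guarantees

Write $g_k:=\nabla f(x_k)$. The method stops if $g_k=0$.

> **Algorithm 1: HAT** [Shestakov et al., 2025]
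>
> **Input:** $x_0$, $\ \eta>0$, $\ \xi\in(0,1)$.
>
> **For** $k=0,1,\dots$
>
> 1. Take a symmetric matrix $H_k$ and parameters $r_k,A_k$. Put $R_k:=r_k\|g_k\|^{1/2}$.
> 2. Let $d_k$ be any minimizer over the ball $\|d\|\le R_k$ of the model
> $$m_k(d):=\langle g_k,d\rangle+\tfrac12\langle H_kd,d\rangle+A_kV(x_k,x_k+d).$$
> 3. Set $x_{k+1}:=x_k+d_k$.

With the abbreviations

$$\delta_k:=\|\nabla^2f(x_k)-H_k\|,\qquad a:=\frac{L_2}2+\frac{L_V}\kappa\Big(2\eta+\frac{L_2}3\Big),\qquad b:=1+\frac{L_V}\kappa,$$

the parameters of the original paper are

$$r_k=\frac{\xi}{b\,\delta_k\|g_k\|^{-1/2}+\sqrt{\xi a}},\qquad A_k=\frac{\delta_k+(2\eta+L_2/3)R_k}{\kappa}. \tag{3}$$

We describe the idea here and give complete proofs in Appendix A. The choice (3) has two consequences on the whole ball, whatever the step. First, $m_k(d)$ overestimates $f(x_k+d)-f(x_k)$ by at least $\eta R_k\|d\|^2$. Second, $\nabla m_k(d)$ is within $\xi\|g_k\|$ of $\nabla f(x_k+d)$. The first fact handles boundary steps, and the second handles interior ones.

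**Theorem 1.** *Let Assumptions 2 and 4 hold, and let $r_k,A_k$ be given by (3). Then at every iteration $f(x_{k+1})\le f(x_k)$, and at least one of the following holds:*

$$f(x_{k+1})-f(x_k)\le-\eta r_k^3\|g_k\|^{3/2}, \tag{$*$}$$

$$\|g_{k+1}\|\le\xi\|g_k\|. \tag{$**$}$$

The alternative says nothing about the gradient after a step of type $(*)$. This is the source of the logarithmic factor and of the extra convex hypotheses in the earlier proof. Lemma 3 shows that any failure of the gradient to contract is paid for by a proportional decrease of the function:

$$\|g_{k+1}\|\le\xi\|g_k\|+\frac{2\,(f(x_k)-f(x_{k+1}))}{R_k}.$$

Both rates follow by taking logarithms and summing. To state them, recall the *relative inexactness* $\Delta:=\sup_k\delta_k\|g_k\|^{-1/2}$ of Shestakov et al. [2025]. When it is finite, put

$$r_{\min}:=\inf_kr_k=\frac{\xi}{b\Delta+\sqrt{\xi a}},\qquad C:=\frac2{\xi\,r_{\min}}.$$

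**Theorem 2 (Nonconvex case).** *Let the hypotheses of Theorem 1 hold, and let $\Delta<\infty$ and $\varepsilon>0$. If $\|g_k\|>\varepsilon$ for all $k\le T$, then*

$$T\ln\frac1\xi\le\frac{C\,(f(x_0)-f_*)}{\varepsilon^{3/2}}+\ln\frac{\|g_0\|}\varepsilon.$$

*Hence $\mathcal O(\varepsilon^{-3/2})$ iterations produce a point with $\|\nabla f(x)\|\le\varepsilon$.*

**Theorem 3 (Convex case).** *Let the hypotheses of Theorem 1 and Assumptions 1 and 3 hold, and let $\Delta<\infty$ and $\varepsilon>0$. If $f(x_T)-f_*>\varepsilon$, then*

$$T\ln\frac1\xi\le\frac{2CD^{3/2}}{\varepsilon^{1/2}}+\ln\frac{D\|g_0\|}\varepsilon.$$

*Hence $\mathcal O(\varepsilon^{-1/2}+\log\frac1\varepsilon)$ iterations produce a point with $f(x)-f_*\le\varepsilon$.*

The same sum covers coarser approximations, for which $\Delta$ may be infinite.

**Corollary 1.** *In Theorems 2 and 3, replace $\Delta<\infty$ by $\delta_k\le M\|g_k\|^\alpha$ for all $k$, where $0\le\alpha\le\frac12$. Then the complexities are $\mathcal O(\varepsilon^{\alpha-2})$ and $\mathcal O(\varepsilon^{\alpha-1})$, respectively.*

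Two special cases show what is gained.

- **Bounded error** ($\alpha=0$). We obtain $\mathcal O(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-1})$, the rates of gradient descent. The original bounds are $\mathcal O(\varepsilon^{-3}\log\frac1\varepsilon)$ and $\mathcal O(\varepsilon^{-2})$.
- **Exact Hessian.** For $\rho=\frac12\|\cdot\|^2$, $\eta=L_2/3$ and $\xi=1/6$, HAT is the "simple strategy" of Jiang et al. [2023], and $C=36\sqrt{L_2}$. Theorem 2 removes the logarithmic factor from their Theorem 3.1. Its leading term matches the lower bound of Carmon et al. [2020] up to an absolute constant.

## 5 Conclusion

The main theorem on HAT follows from the accuracy of its model on the trust region, and uses almost nothing about the solution of the subproblem. Comparing that solution with its reflection gives one recursion for the gradient norm, which contains the nonconvex and convex rates. As in the original paper, the rule (3) requires knowledge of $L_2$ and of the Hessian error. It would be useful to extend the argument to a rule that estimates them.

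## Appendix A. Proofs

Throughout, Assumptions 2 and 4 hold and the parameters are given by (3). Within a single iteration we drop the index $k$.

**Lemma 2.** *For every $d$ with $\|d\|\le R$,*

$$f(x+d)-f(x)\le m(d)-\Big(\eta R+\frac{L_V-\sigma_V}2A\Big)\|d\|^2, \tag{4}$$

$$\|\nabla f(x+d)-\nabla m(d)\|\le\xi\|g\|. \tag{5}$$

*Proof.* By Lemma 1 and (2),

$$f(x+d)-f(x)-m(d)\le\Big(\frac\delta2+\frac{L_2R}6-\frac{\sigma_VA}2\Big)\|d\|^2.$$

This is (4), because $\delta+L_2R/3=(2\sigma_V-L_V)A-2\eta R$ by (3).

Next, $\nabla m(d)=g+Hd+A(\nabla\rho(x+d)-\nabla\rho(x))$. Lemma 1 and the formula for $A$ give

$$\|\nabla f(x+d)-\nabla m(d)\|\le\frac{L_2}2R^2+\delta R+L_VAR=aR^2+b\delta R=r\big(ar+b\delta\|g\|^{-1/2}\big)\|g\|.$$

The formula for $r$ gives $ar\le\sqrt{\xi a}$, and therefore bounds the last expression by $\xi\|g\|$. ∎

**Proof of Theorem 1.** Let $d=d_k$. Since $m(d)\le m(0)=0$, inequality (4) gives

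$$f(x+d)-f(x)\le-\eta R\|d\|^2\le0.$$

If $\|d\|=R$, this is $(*)$. If $\|d\|<R$, then $\nabla m(d)=0$, and (5) is $(**)$. ∎

This completes the main theorem. The rates need one more lemma.

**Lemma 3.** *At every iteration,*

$$\|g_{k+1}\|\le\xi\|g_k\|+\frac{2\,(f(x_k)-f(x_{k+1}))}{R_k}-2\eta\|d_k\|^2. \tag{6}$$

*Proof.* Let $d=d_k$. First-order optimality on the ball says that $\langle\nabla m(d),d\rangle\le\langle\nabla m(d),s\rangle$ whenever $\|s\|\le R$. Minimizing over $s$ gives $\langle\nabla m(d),d\rangle\le-R\|\nabla m(d)\|$. Also $m(d)\le m(-d)$, since $-d$ is feasible. Therefore

$$
\begin{aligned}
4m(d)&\le3m(d)+m(-d)\\
&=2\langle g+Hd,d\rangle+A\big[3V(x,x+d)+V(x,x-d)\big]\\
&=2\langle\nabla m(d),d\rangle+A\big[V(x,x+d)+V(x,x-d)-2V(x+d,x)\big]\\
&\le-2R\|\nabla m(d)\|+(L_V-\sigma_V)A\|d\|^2.
\end{aligned}
$$

The third line uses the identity $\langle\nabla\rho(x+d)-\nabla\rho(x),d\rangle=V(x,x+d)+V(x+d,x)$, and the fourth uses (2). Substitute this bound on $m(d)$ into (4). The terms containing $A$ add up to $-\frac14(L_V-\sigma_V)A\|d\|^2\le0$, so

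$$f(x)-f(x+d)\ge\frac R2\|\nabla m(d)\|+\eta R\|d\|^2.$$

Finally, $\|\nabla m(d)\|\ge\|g_{k+1}\|-\xi\|g_k\|$ by (5). ∎

Put $F_k:=f(x_k)-f_*$, which is nonincreasing by Theorem 1. Drop the last term of (6), divide by $\xi\|g_k\|$, take logarithms, and use $\ln(1+t)\le t$. If $g_0,\dots,g_T$ are nonzero, summing over $k<T$ gives

$$T\ln\frac1\xi\le\ln\frac{\|g_0\|}{\|g_T\|}+\sum_{k<T}\frac2{\xi r_k}\cdot\frac{F_k-F_{k+1}}{\|g_k\|^{3/2}}. \tag{7}$$

**Proof of Theorem 2.** In (7), use $2/(\xi r_k)\le C$, $\ \|g_k\|>\varepsilon$ for $k\le T$, and $\sum_{k<T}(F_k-F_{k+1})\le F_0$. ∎

**Proof of Theorem 3.** Let $k\le T$, so that $\varepsilon<F_k\le F_0$. By convexity, $f<f(x_0)$ on the half-open segment $[x_*,x_k)$. Hence $\|x_k-x_*\|\le D$, and

$$F_k\le\langle g_k,x_k-x_*\rangle\le D\|g_k\|.$$

In particular $\|g_k\|>\varepsilon/D$ for all $k\le T$, which bounds the logarithm in (7). The sum in (7) is at most

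$$CD^{3/2}\sum_{k<T}\frac{F_k-F_{k+1}}{F_k^{3/2}}\le CD^{3/2}\int_{F_T}^{F_0}\frac{dt}{t^{3/2}}\le\frac{2CD^{3/2}}{\varepsilon^{1/2}}.\qquad∎$$

**Proof of Corollary 1.** By (3), the coefficient of $F_k-F_{k+1}$ in (7) is at most $\varphi(\|g_k\|)$, where

$$\varphi(t):=\frac2{\xi^2}\Big(bMt^{\alpha-2}+\sqrt{\xi a}\;t^{-3/2}\Big)$$

is decreasing. As in the two proofs above, the sum is at most $F_0\,\varphi(\varepsilon)=\mathcal O(\varepsilon^{\alpha-2})$ in the nonconvex case. In the convex case it is at most $\int_\varepsilon^\infty\varphi(t/D)\,dt=\mathcal O(\varepsilon^{\alpha-1})$. The logarithmic term is of lower order in both cases. ∎

## Appendix B. Comparison with the original statements

Nothing in this appendix is needed for the proofs above.

**Explicit constants.** The appendix of Shestakov et al. [2025] expresses the rates through $\bar\eta:=\eta r_{\min}^3$. These versions also follow from (6), because *Theorems 2 and 3 remain true with $C=1/(e\bar\eta)$.*

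To see this, put $w:=(F_k-F_{k+1})/(\eta R_k^3)\ge0$. For a boundary step, $w\ge1$ by $(*)$. Moreover $2\eta R_k^2\le aR_k^2\le\xi\|g_k\|$, because $\kappa\le L_V$ and $ar_k^2\le\xi$. Then (6) and $\ln w\le w/e$ give

$$\|g_{k+1}\|\le\xi\|g_k\|+2\eta R_k^2(w-1)\le\xi w\|g_k\|\le\xi e^{w/e}\|g_k\|.$$

For an interior step the final bound follows from $(**)$. So (7) holds with $1/(e\eta r_k^3)$ in place of $2/(\xi r_k)$, which proves the claim.

If $\xi\le\frac{\sqrt5-1}2$, then $e\ln\frac1\xi>1$, and Theorem 3 yields

$$T\le\frac{2D^{3/2}}{\bar\eta\sqrt\varepsilon}+\log_{1/\xi}\frac{D\|g_0\|}\varepsilon.$$

The original bound has $4$ in place of $2$. In the nonconvex case, the original product of $F_0\,\bar\eta^{-1}\varepsilon^{-3/2}$ and a logarithm becomes a sum.

**The form of the alternative.** The appendix of the original paper restates Theorem 1 with "and" between $(*)$ and $(**)$. Its main text has "or", which is what its proof addresses and is the correct form. Indeed, take $f(u)=Nu^2/2$, $x_0=1/N$ and $H_0=N$, with $L_2,\rho,\eta,\xi$ fixed. Then $g_0=1$ and $r_0$ does not depend on $N$, while $F_0=1/(2N)$. So $(*)$ fails for large $N$.

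**The semidefiniteness condition.** Lemma 2 of the original paper asserts that some $\lambda\ge0$ satisfies both the stationarity equation $\nabla m_k(d_k)+\lambda d_k=0$ and

$$H_k+A_k\nabla^2\rho(x_k+d_k)+\lambda I\succeq0. \tag{8}$$

This is classical for quadratic $\rho$. It can fail under Assumption 4, even with the parameters (3).

**Example 1.** On $\mathbb R^2$ take $x_0=0$ and

$$f(u,v)=\sin u-\tfrac N2v^2+\tfrac16|v|^3,\qquad\rho(u,v)=\tfrac12(u^2+v^2)+\tfrac12\sqrt{1+v^2}.$$

Here $f$ is bounded below, $L_2=1$, $\sigma_V=1$, $L_V=\frac32$ and $g_0=(1,0)$. Let $H_0=\nabla^2f(0)=\operatorname{diag}(0,-N)$. Then $R$ and $A$ are positive and independent of $N$.

On the ball $m(u,0)\ge-R$, whereas $m(0,R)\to-\infty$ as $N\to\infty$. So for large $N$ every minimizer $(u,v)$ has $v\ne0$. The second coordinate of the stationarity equation then gives

$$\lambda=N-A-\tfrac A2(1+v^2)^{-1/2}.$$

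The second diagonal entry of the matrix in (8) therefore equals

$$\tfrac A2\big[(1+v^2)^{-3/2}-(1+v^2)^{-1/2}\big]<0.$$

The proofs in Appendix A do not use (8), or any second derivative of $\rho$, so the theorems hold in the generality in which they were stated.
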